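# The Redundancy Needed for Fault-Tolerant Maximum Selection in Piecewise Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many units a piecewise linear network needs to report the evidence for the largest of $n$ inputs from $[0,1]$ when any $f$ units may be stuck on or off. Weights, fan-in, depth and feedback are unrestricted, weighted sums are formed without error, and the response is read at equilibrium. We obtain three results. $(R_1)$ An exact response requires $(f+1)(n-1)$ units, and $f^3$ further units suffice. Thus no code improves on copying. $(R_2)$ For an error $0<\varepsilon\le 1/16$ and $n\ge f^8$, the optimal number of units is

$$\Theta\big(n\cdot\min\{f,\ \log f+\log\log(1/\varepsilon)\}\big).$$

It is attained by a feedforward ReLU network in which every unit is fallible. $(R_3)$ If failed units may emit arbitrary values, then for fixed $0<\varepsilon\le1/16$, $f\ge2$ and $n\ge f^{12}$ the optimum is $\Theta(n\log f)$. Here the networks are feedforward, may use discontinuous units, and have an infallible readout of $O(f^2)$ units.

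**Keywords:** distributed redundancy, evidential response, fault tolerance, lower bounds, maximum selection, ReLU networks, winner-take-all networks.

## 1 Introduction

Selecting the largest of $n$ inputs is a basic operation of competitive networks, Feldman & Ballard (1982). A standard architecture is MAXNET, Lippmann (1987). The computational power of the operation is studied in Maass (2000), and its cost in rectifier networks of small depth in Safran (2026). Jain & Wysotzki (2004) ask two further things of a selection network: an *evidential response* and *fault tolerance*.

The evidential response is the amount by which the winner exceeds the average input. Jain & Wysotzki approximate it with differentiating units, which are linear units followed by a switch. To protect the network they copy each unit, and they show that the response becomes more accurate as the number of copies grows. Their analysis concerns one architecture and does not count failures. It leaves open how much redundancy a given accuracy and a given number of failures require, and whether copying is the right way to spend it.

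Much is known about this for digital computation. Copying goes back to von Neumann (1956), and switches that fail in both directions to Moore & Shannon (1956). Elias (1958) shows that certain componentwise codes cannot improve on repetition, whereas Spielman (1996) protects parallel computation by polynomial codes. Lower bounds for noisy gates of bounded fan-in are proved in Gács & Gál (1994). Kleitman, Leighton, & Ma (1997) protect Boolean circuits against $f$ short circuits with a factor $O(f)$ in size and an additive polynomial in $f$; see also Efremenko et al. (2022).

For real inputs, El Mhamdi & Guerraoui (2017) bound the effect of failures on a given network, Zlokapa et al. (2022) protect rectifiers by repetition and medians, and Kosaian, Rashmi, & Venkataraman (2018) learn approximate codes. The closest lower bounds known to us are those of Rabin (1972) and of Ravikumar, Ganesan, & Lakshmanan (1987). The former requires $n-1$ linear tests to certify a maximum when nothing fails. The latter requires $(f+1)n-1$ pairwise comparisons when $f$ answers may be false. A unit, however, can test any linear combination of the inputs, and such combinations are what codes are made of.

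The purpose of this paper is to determine the required redundancy for networks of such units. Let $N(n,f,\varepsilon)$ be the least number of units, all fallible, which give the evidence within $\varepsilon$ despite $f$ stuck switches. For $n\ge2$ and $f\ge1$ we prove:

- $(R_1)$ *Exact response.* $(f+1)(n-1)\le N(n,f,0)\le(f+1)(n-1)+f^3$.
- $(R_2)$ *Approximate response.* If $0<\varepsilon\le1/16$ and $n\ge f^8$, then $N(n,f,\varepsilon)=\Theta(n\min\{f,\log f+\log\log(1/\varepsilon)\})$. The lower bound holds for all $n\ge2$.
- $(R_3)$ *Arbitrary failures.* For fixed $0<\varepsilon\le1/16$, $f\ge2$ and $n\ge f^{12}$, the order $n\log f$ remains optimal when failed units emit arbitrary values. This concerns feedforward networks with a small infallible readout.

Our main result is $(R_2)$. With $k$ units per input and $n$ large, an exact response survives fewer than $k$ stuck units. If $k$ exceeds a constant and we accept an error of $2^{-2^{ck}}$, where $c>0$ is absolute, the same number of units survives $2^{ck}$ of them. Apart from the value of $c$, neither figure can be improved. In particular, constant redundancy cannot protect even a coarse response against a growing number of failures.

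Our approach is as follows. Once its switches are fixed, a network is a system of linear inequalities. For the lower bounds we find an input which has a new maximum but violates few of these inequalities. For the upper bound in $(R_2)$ we use a one-dimensional map all of whose branches repel, so that a stuck switch cannot stop a missed maximum from being amplified.

Section 2 defines the model. Section 3 derives the lower bounds and Section 4 the matching networks. Section 5 treats arbitrary failures. Section 6 applies the construction to failure detection in general rectifier networks, and Section 7 concludes. The longer proofs are in the appendices.

**Notation:** Vectors are bold, $\bar x$ is the mean of the entries of $\boldsymbol x$, and $[z]_+=\max\{z,0\}$. The symbol $\log$ denotes the binary logarithm. Throughout, $n\ge2$ and $f\ge1$ are integers, and for $0<\varepsilon\le1/16$ we put

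$$\lambda=\log f+\log\log(1/\varepsilon)\ \ge2 .$$

Implied constants are absolute unless stated otherwise.

## 2 Maximum selection with switching units

A *network* has an input $\boldsymbol x\in[0,1]^n$ and finitely many *switching units*. Unit $u$ has the output

$$y_u=\sigma_u\cdot p_u(\boldsymbol x,\boldsymbol y),\tag{1}$$

and its switch is set by

$$\sigma_u=\begin{cases}1&:\ z_u(\boldsymbol x,\boldsymbol y)>0\\0&:\ \text{otherwise.}\end{cases}\tag{2}$$

Here $p_u$ and $z_u$ are arbitrary affine functions. The *response* is a further affine function $o(\boldsymbol x,\boldsymbol y)$. Inputs and weighted sums are reliable and are not counted.

With $p_u=z_u$ we obtain a *rectifier* (ReLU), and with $p_u=1$ a threshold unit. If $p_u$ is an activation and $z_u$ its latest decrease, we obtain one time step of a differentiating unit. A network is *feedforward* if $p_u$ and $z_u$ involve only the input and earlier units.

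We call a pattern $\boldsymbol\sigma$ of switch positions *regular* if the linear system (1) has a unique solution $\boldsymbol y$ for each $\boldsymbol x$. Substituting this solution gives affine functions $z_u^{\sigma}(\boldsymbol x)$ and $o^{\sigma}(\boldsymbol x)$. A regular pattern is an *equilibrium* at $\boldsymbol x$ if it satisfies (2). A feedforward network has exactly one equilibrium at each input.

A unit is *stuck* if its equation (2) is replaced by $\sigma_u=0$ or by $\sigma_u=1$. Thus a stuck rectifier is either silent or linear. Following Jain & Wysotzki (2004), the *evidence* for the winner is $\delta(\boldsymbol x)=\max_ix_i-\bar x$.

**Definition 2.1** *A network is $(f,\varepsilon)$-tolerant if the following holds for every $\boldsymbol x\in[0,1]^n$. The intact network has an equilibrium, and with at most $f$ stuck units every equilibrium $\boldsymbol\sigma$ satisfies $|o^\sigma(\boldsymbol x)-\delta(\boldsymbol x)|\le\varepsilon$.*

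Such a network also signals the winner. The affine signal $x_i-\bar x-o+\varepsilon$ is nonnegative if $x_i$ is maximal, and negative if $x_i$ trails by more than $2\varepsilon$. Since $\bar x$ is affine, we may replace $\delta(\boldsymbol x)$ by $\max_ix_i$, and we do so from now on.

To cover readout devices, our lower bounds also admit *infallible* units, which never fail. An ordinary unit has *price* $1$, an infallible unit has price $f+1$, and the *size* of a network is its total price.

A network which computes through a transient in discrete time is covered only after unrolling, with each update counted as a separately fallible unit. Transients in continuous time, as used by Jain & Wysotzki, are outside the model.

## 3 Lower bounds on redundancy

Fix a regular pattern $\boldsymbol\sigma$. The *test* of unit $u$ is the inequality $z^\sigma_u(\boldsymbol x)>0$ if $\sigma_u=1$, and $z^\sigma_u(\boldsymbol x)\le0$ otherwise. A test has the price of its unit.

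**Lemma 3.1** *Let $\boldsymbol\sigma$ be a regular pattern of an $(f,\varepsilon)$-tolerant network. If $\boldsymbol x\in[0,1]^n$ and $|o^\sigma(\boldsymbol x)-\max_ix_i|>\varepsilon$, then $\boldsymbol x$ violates tests of total price at least $f+1$.*

**Proof:** Otherwise the violated tests belong to at most $f$ ordinary units. Let these units be stuck in the positions given by $\boldsymbol\sigma$. Then $\boldsymbol\sigma$ is an equilibrium at $\boldsymbol x$ with a wrong response. □

We apply the lemma only to patterns which occur as equilibria of the intact network. Hence the bounds below remain valid if Definition 2.1 admits only a fixed subclass of the regular patterns, for example those with stable linear dynamics.

### 3.1 $(R_1)$ Exact response

We place the losing inputs at $n-1$ widely separated distances from the winner. Each test can then notice only one of them. Separated scales are a familiar tool for linear decision trees, see Erickson (1999).

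**Proposition 3.1** *Every $(f,0)$-tolerant network has size at least $(f+1)(n-1)$.*

**Proof:** Appendix A. □

### 3.2 $(R_2)$ Approximate response

For $\varepsilon>0$ only about $\log(1/\varepsilon)$ scales are available, however large $n$ is. We use instead that a small network assigns the same pattern to many inputs.

Let $G\subset\mathbb R$ be finite. A *box of dimension $m$* consists of $m$ of the coordinates of $G^d$ and, for each such coordinate $j$, two values $\alpha_j<\beta_j$ from $G$. A set $A\subseteq G^d$ *shatters* the box if all $2^m$ choices of these values occur in points of $A$. The next lemma is essentially due to Natarajan (1989). We include a proof in the manner of Alon et al. (1997).

**Lemma 3.2** *Let $|G|\ge16$. Every $A\subseteq G^d$ with $|A|\ge|G|^{3d/4}$ shatters a box of dimension at least $d/4$.*

**Proof:** Appendix A. □

The main step is the following statement. One inequality which is valid on a shattering set can guard only a small part of the boundary of the positive orthant.

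**Lemma 3.3** *Let $\kappa\ge1$. Suppose that a finite set $A\subset(0,1/2]^d$ shatters a box of dimension $m\ge1$ with $\beta_j/\alpha_j\ge2^{1/\kappa}$ for all its coordinates. Then there is a random point of $[0,1]^d$, always having a zero coordinate, which violates each affine inequality valid on $A$ with probability at most $50\kappa^2/m$. The inequality may be strict or weak.*

**Proof:** Appendix A. □

Together, Lemmas 3.1–3.3 give the lower bound.

**Proposition 3.2** *There is an absolute constant $c>0$ such that, for $0<\varepsilon\le1/16$, every $(f,\varepsilon)$-tolerant network has size at least $c\,n\min\{f,\lambda\}$.*

**Proof:** Appendix A. □

## 4 Networks of optimal redundancy

All networks in this section are feedforward and consist of ordinary rectifiers.

### 4.1 Safe comparisons

A *comparator* computes $\max\{a,b\}=b+[a-b]_+$ or $\min\{a,b\}=a-[a-b]_+$ with one unit. If the unit is stuck, it still returns $a$ or $b$. A *tournament* is a tree of $m-1$ maximum comparators on $m$ signals. It always returns one of the signals, and it returns the largest if it is intact.

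A stuck comparator is thus short-circuited in the sense of Kleitman et al. (1997), and the next lemma adapts their idea of protection without any infallible gate.

**Lemma 4.1** *The maximum or minimum of $m$ real signals can be computed exactly, despite $f$ stuck units, with at most $(f+1)(m-1)+f^3$ rectifiers.*

**Proof:** Appendix B. □

With Prop. 3.1 this proves $(R_1)$. We call these networks *safe*. Sorting with safe comparators gives a safe median of $m$ signals with $O(m^2f^3)$ units.

### 4.2 Amplifiers and alarms

A damaged tournament may return a value which is smaller than one of its inputs. We make such a negative gap so large that it shows in a sum of many signals. The construction first squeezes the range of scales and then iterates the tent map, whose use in rectifier networks is known from Telgarsky (2016).

**Lemma 4.2 (Amplifier)** *Let $0<\varepsilon\le1/16$ and $K\ge2$. There is a network of $O(\log K+\log\log(1/\varepsilon))$ rectifiers with real input $g$ and output $w$ such that*

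1. *if it is intact and $g\in[0,1]$, then $|w|\le1$;*
2. *if it is intact, then $w\le1$ for every $g$;*
3. *if $g\le-\varepsilon$, then $|w|\ge K$, however many units are stuck.*

**Proof:** Appendix B. □

To prevent cancellation we use a superimposed code of Kautz & Singleton (1964). Fix a prime $q$ with $8f^2<q\le16f^2$, and let $\Pi=\mathbb F_q^2$. Each of the $q+1$ directions partitions $\Pi$ into $q$ lines of $q$ points. Two distinct points share a line in exactly one direction.

A direction *separates* a set if none of its lines contains two points of the set. At most $\binom m2$ directions fail to separate $m$ points. We fix $f+1$ directions and call their lines *pools*. They have the following *isolation property*: for every point $b$ and every set $F$ of at most $f$ points, some pool contains $b$ and no other point of $F$.

**Lemma 4.3 (Alarm)** *Let $0<\varepsilon\le1/16$. There is a network of $O(q^2\lambda)$ rectifiers with real inputs $g_b$, $b\in\Pi$, and output $s$ such that, with at most $f$ stuck units,*

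1. *$s\in[0,1]$;*
2. *$s=0$ if the network is intact and all $g_b\in[0,1]$;*
3. *$s=1$ if some $g_b\le-\varepsilon$.*

**Proof:** Appendix B. □

### 4.3 The selection network

Divide the inputs into groups of $q^4$, filling the last group with zeros. Write a group as an array $X_{ab}$ with rows $a\in\Pi$ and columns $b\in\Pi$. Each row is searched once without protection. Its alarm reopens the row if the search may have failed. At most $f$ rows are reopened, so they can be superimposed and searched again many times at little cost. Figure 1 gives the details.

---

**Selection network:**

(1) For each group:

- (a) For each row $a$, one tournament on the $X_{ab}$ gives $M_a$.
- (b) For each row $a$, one alarm on the gaps $M_a-X_{ab}$ gives $s_a$.
- (c) Put $Z_{ab}=X_{ab}-1+s_a$. One rectifier gives $Y_{ab}=[Z_{ab}]_+$. Put $E_{ab}=Z_{ab}-Y_{ab}$.
- (d) For each of $q$ fixed directions $\theta$, one tournament gives $V_\theta$. Its inputs are the sums $\sum_{a\in L}Y_{ab}$ for $b\in\Pi$ and $\sum_{b\in L}E_{ab}$ for $a\in\Pi$, where $L$ runs over the lines of direction $\theta$.
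- (e) A safe median of the $V_\theta$ gives $V$.

(2) Output the safe maximum of all $M_a$ and $V$ of all groups.

Fig. 1. Outline of the selection network.

---

**Proposition 4.1** *For $0<\varepsilon\le1/16$, the selection network is $(f,\varepsilon)$-tolerant and has $O((n+f^8)\lambda)$ rectifiers.*

**Proof:** Appendix B. □

**Corollary 4.1 (Optimal redundancy)** *If $0<\varepsilon\le1/16$ and $n\ge f^8$, then*

$$N(n,f,\varepsilon)=\Theta\big(n\cdot\min\{f,\ \log f+\log\log(1/\varepsilon)\}\big).$$

**Proof:** The lower bound is Prop. 3.2. The upper bound is Lemma 4.1 if $f\le\lambda$, and Prop. 4.1 otherwise. □

In this range, feedback and discontinuous units therefore save at most a constant factor over feedforward rectifiers.

## 5 $(R_3)$ Arbitrary failures

A *Byzantine* unit emits an arbitrary real number. It can imitate a stuck unit, so Props. 3.1 and 3.2 apply to feedforward networks with Byzantine failures. A purely affine response cannot survive such failures (El Mhamdi & Guerraoui, 2017), so we now allow an infallible readout.

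A Byzantine unit can also silence an amplifier. We therefore certify that a gap is nearly nonnegative by exhibiting a nearby square, an idea from the range proofs of Boudot (2000). The squares are checked through a polynomial extension as in Aaronson & Wigderson (2009). Rows are recovered with the weighted checksums of Jou & Abraham (1986).

**Proposition 5.1** *Let $0<\varepsilon\le1/16$. There is a feedforward network of switching units, of size $O((n+f^{12})\log(f/\varepsilon))$, whose response is accurate within $\varepsilon$ whenever at most $f$ ordinary units are Byzantine. Its only infallible part is a median of $2f+1$ signals, which takes $O(f^2)$ units.*

**Proof:** Appendix C. □

**Corollary 5.1** *Fix $C>0$. Let $f\ge2$, $n\ge f^{12}$ and $f^{-C}\le\varepsilon\le1/16$. The least size of a feedforward network which is accurate within $\varepsilon$ despite $f$ Byzantine units is $\Theta(n\log f)$, with constants depending only on $C$.*

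**Proof:** Combine Props. 3.2 and 5.1. □

## 6 Self-checking networks

The alarm is not tied to maximum selection. It lets any rectifier network give evidence of its own correctness, at a cost per unit which is only logarithmic in the depth.

**Proposition 6.1** *Consider a feedforward network of $S$ rectifiers and depth $D\ge1$ on $[0,1]^n$. Suppose that, for each unit and for the response, the absolute values of the weights and the bias sum to at most $\Lambda$, where $\Lambda\ge2$. For $0<\varepsilon\le1/16$ one can add*

$$O\big((S+f^4)(\log f+\log D+\log\log(\Lambda/\varepsilon))\big)$$

*rectifiers which produce a signal $s$ with two properties. If no unit is stuck, then $s=0$. If at most $f$ of the old and new units are stuck and $s=0$, then the response is within $\varepsilon$ of the intact response.*

**Proof:** Appendix C. □

## 7 Conclusion

We determined the order of the redundancy that an evidential response requires in piecewise linear networks with stuck switches, for $\varepsilon\le1/16$ and $n\ge f^8$. Copying is of optimal order for an exact response, and it remains so for errors that are doubly exponentially small in $f$. For larger errors, the order $\log f+\log\log(1/\varepsilon)$ per input is necessary and sufficient.

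Three questions remain open. We have no matching construction when $f$ is comparable to $n$. For Byzantine failures and very small $\varepsilon$, our bounds leave a gap between $\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$. Finally, the constructions use large weights and exact sums, and we do not know the optimal redundancy when every unit is also noisy.

## A Proofs of Section 3

**Proof of Proposition 3.1:**
Put $d=n-1$. Restrict the input to the slice $x_n=1/2$, with coordinates $g_j=1/2-x_j$ for $j\le d$. Consider the inputs $\boldsymbol g(\tau)=(\tau,\tau^2,\dots,\tau^d)$ for $0<\tau<1/2$. Their maximum is $1/2$.

There are finitely many patterns, so one pattern $\boldsymbol\sigma$ is an equilibrium of the intact network along a sequence $\tau\to0$. The polynomial $o^\sigma(\boldsymbol g(\tau))-1/2$ has infinitely many zeros. Its coefficients vanish, and hence $o^\sigma=1/2$ on the whole slice.

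Write $z_u^\sigma=c_{u0}+\sum_{j=1}^d c_{uj}g_j$. The *level* of $u$ is the least $j\ge0$ with $c_{uj}\ne0$. If all coefficients vanish, $u$ has no level. Choose $\tau$ in the sequence so small that

$$|c_{uj}|\tau^j>\sum_{i>j}|c_{ui}|\tau^i$$

whenever $u$ has level $j$.

For $1\le j\le d$, replace the coordinate $\tau^j$ of $\boldsymbol g(\tau)$ by $-\tau^j$. Only units of level $j$ change the sign of $z^\sigma_u$. The maximum is now $1/2+\tau^j$, while $o^\sigma=1/2$. By Lemma 3.1, the units of level $j$ have total price at least $f+1$. Summing over $j$ proves the assertion. □

**Proof of Lemma 3.2:**
We show by induction on $d$ that every $A\subseteq G^d$ shatters at least $|A|$ boxes. The box of dimension $0$ is shattered by every nonempty set, which settles $d=0$.

For $d>0$, split $A$ according to the last coordinate into sets $A_v\subseteq G^{d-1}$. Suppose that a box is shattered by exactly $i\ge1$ of them. Then $A$ shatters this box and $\binom i2$ extensions of it to the last coordinate. Since $1+\binom i2\ge i$, the set $A$ shatters at least $\sum_v|A_v|=|A|$ boxes.

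There are at most $2^d|G|^{2m}\le|G|^{d/4+2m}$ boxes of dimension at most $m$. If $m$ is the largest shattered dimension, it follows that $3d/4\le d/4+2m$. □

**Proof of Lemma 3.3:**
Let the box use the coordinates $1,\dots,m$. For each $\boldsymbol\xi\in\{-1,1\}^m$ choose $\boldsymbol X(\boldsymbol\xi)\in A$ whose $j$th coordinate is $\beta_j$ if $\xi_j=1$ and $\alpha_j$ otherwise. Let $\boldsymbol\xi$ be uniformly distributed, and put

$$\boldsymbol M_i=\mathbb E[\boldsymbol X\mid\xi_1,\dots,\xi_i],\qquad \boldsymbol C_i=\tfrac12(\boldsymbol M_0+\boldsymbol M_i).$$

These points lie in the convex hull of $A$. We have $\boldsymbol M_i=\boldsymbol M_{i-1}+\xi_i\boldsymbol v_i$, where $\boldsymbol v_i$ depends only on $\xi_1,\dots,\xi_{i-1}$.

The $i$th coordinate of $\boldsymbol C_{i-1}$ is $(\beta_i+\alpha_i)/2$, and that of $\boldsymbol v_i$ is $(\beta_i-\alpha_i)/2$. Hence

$$t_i:=\min_{j:\,v_{ij}\neq0}\frac{C_{i-1,j}}{|v_{ij}|}\le\frac{2^{1/\kappa}+1}{2^{1/\kappa}-1}=\coth\frac{\ln2}{2\kappa}\le3\kappa .$$

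The last step uses the concavity of $\tanh$ on $[0,\infty)$ and $\tanh(\frac12\ln2)=1/3$.

The $j$th coordinates of both points $\boldsymbol C_{i-1}\pm t_i\boldsymbol v_i$ lie in $[0,2C_{i-1,j}]\subseteq[0,1]$. At least one of the two points has a zero coordinate. Choose such a point and call it $\boldsymbol H_i$. The random point of the lemma is $\boldsymbol H_I$, where $I$ is uniform on $\{1,\dots,m\}$ and independent of $\boldsymbol\xi$.

Let $\varphi\ge0$ or $\varphi>0$ be an affine inequality valid on $A$. If $\varphi(\boldsymbol M_0)=0$, then $\varphi$ vanishes at all $\boldsymbol X(\boldsymbol\xi)$, so the inequality is weak. The $\boldsymbol H_i$ lie in the affine hull of these points and therefore satisfy it.

Otherwise $\varphi_i:=\varphi(\boldsymbol C_i)\ge\varphi_0/2>0$ for all $i$. Let $\varphi'$ be the linear part of $\varphi$, and put $r_i=\varphi'(\boldsymbol v_i)/(2\varphi_{i-1})$. Then $\varphi_i=\varphi_{i-1}(1+\xi_ir_i)$. Both signs of $\xi_i$ occur, so $|r_i|<1$. We obtain

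$$-\ln2\le\mathbb E\ln\frac{\varphi_m}{\varphi_0}=\frac12\sum_{i=1}^m\mathbb E\ln(1-r_i^2)\le-\frac12\sum_{i=1}^m\mathbb E\,r_i^2 .$$

Since $\varphi(\boldsymbol H_i)=\varphi_{i-1}(1\pm2t_ir_i)$, a violation at $\boldsymbol H_i$ requires $|r_i|\ge1/(6\kappa)$. By Markov's inequality, the probabilities of these $m$ events sum to at most $72\kappa^2\ln2<50\kappa^2$. □

**Proof of Proposition 3.2:**
Let $S$ be the size of the network. First we note that $S\ge f+1$. Otherwise, by Lemma 3.1, an affine function $o^\sigma$ approximates the maximum within $\varepsilon$ on the whole cube. It satisfies $o^\sigma(\boldsymbol e_1)+o^\sigma(\boldsymbol e_2)=o^\sigma(\boldsymbol 0)+o^\sigma(\boldsymbol e_1+\boldsymbol e_2)$ for the unit vectors $\boldsymbol e_1,\boldsymbol e_2$. For the maximum the two sides are $2$ and $1$, which would force $\varepsilon\ge1/4$.

Put $d=n-1$ and $\ell=\log(1/\varepsilon)\ge4$. Restrict the input to the slice $x_n=1-4\varepsilon$, with coordinates $h_j=1-x_j$ for $j\le d$. For $\kappa\ge16$ let

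$$G=\{4\varepsilon\cdot2^{i/\kappa}:\ i=0,1,\dots,\lfloor\kappa(\ell-3)\rfloor\}\subset[4\varepsilon,1/2].$$

Then $|G|\ge\kappa\ell/4\ge16$. We claim

$$\frac Sd\ \ge\ \min\Big\{\frac14\log\frac{\kappa\ell}4,\ \frac f{400\kappa^2}\Big\}.\tag{3}$$

We may assume $S\le\frac d4\log|G|$. There are at most $2^S$ patterns. Hence one pattern $\boldsymbol\sigma$ is an equilibrium of the intact network on a set $A\subseteq G^d$ with $|A|\ge|G|^{3d/4}$. By Lemma 3.2, we can apply Lemma 3.3 to $A$ with $m\ge d/4$.

All tests of $\boldsymbol\sigma$ are valid on $A$. The maximum on $A$ is $1-4\varepsilon$, so the inequality $o^\sigma\le1-3\varepsilon$ is valid on $A$ as well. Add it to the tests with price $f+1$. The total price is then at most $2S$.

At a point $\boldsymbol h\in[0,1]^d$ with a zero coordinate, the maximum is $1$. Either $\boldsymbol h$ violates the added test, or $o^\sigma$ errs by at least $3\varepsilon$ and Lemma 3.1 applies. In both cases the violated tests have price at least $f+1$. Taking expectations at the random point of Lemma 3.3 gives

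$$f+1\le2S\cdot\frac{50\kappa^2}{m}\le\frac{400\kappa^2S}{d}.$$

This proves (3).

With $\kappa=16$, inequality (3) gives $S/d=\Omega(\min\{\log\ell,f\})$. With $\kappa=16f^{1/4}$ it gives $S/d=\Omega(\min\{\log f,\sqrt f\})=\Omega(\log f)$. The assertion follows from $d\ge n/2$ and $\min\{f,\lambda\}\le\min\{f,\log\ell\}+\log f$. □

## B Proofs of Section 4

**Proof of Lemma 4.1:**
By symmetry we consider the maximum. Use layers $0,\dots,f$. Layer $i$ consists of $f+1-i$ tournaments. Those of layer $0$ read the $m$ signals, and each later one reads all outputs of the preceding layer. The number of units is $(f+1)(m-1)+\sum_{j=1}^fj^2$, and the sum is at most $f^3$.

Every output equals one of the signals. If all outputs of some layer are correct, then so are all later outputs. Suppose that the final output is wrong. Then every layer has a wrong output.

Let $i$ be the first layer whose outputs are all wrong. Every tournament in layers $0,\dots,i$ receives the maximum, so each wrong output there comes from a damaged tournament. This requires at least $i+(f+1-i)=f+1$ stuck units, a contradiction. □

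**Proof of Lemma 4.2:**
For $0<\eta\le1/4$ put $B_\eta=(-\infty,-\eta]\cup[2,\infty)$ and

$$\psi_\eta(g)=\min\Big\{\frac g\eta,\ \max\Big\{2-\frac g\eta,\ \frac{g-2\eta}{1-2\eta}\Big\}\Big\}.$$

This takes two comparators. Whatever their switches do, the result is one of the three affine expressions.

The intact map sends $[0,1]$ into itself. Indeed, the first expression is nonnegative there, the second is nonnegative for $g\le2\eta$, and the third for $g\ge2\eta$. The first is at most $1$ for $g\le\eta$, and the other two are at most $1$ for $\eta\le g\le1$.

Each of the three expressions sends $B_{\eta^2}$ into $B_\eta$. For $g\le-\eta^2$ their values are, in order, $\le-\eta$, $\ge2$ and $\le-2\eta$. For $g\ge2$ they are $\ge8$, $\le-6$ and $\ge2$.

Put $m=\lceil\log\log(1/\varepsilon)\rceil$ and $\eta_i=4^{-2^i}$. Then $\eta_m\le\varepsilon$ and $\eta_{i+1}=\eta_i^2$. Apply $\psi_{\eta_{m-1}},\dots,\psi_{\eta_0}$ in this order, call the result $g'$, and put $w=2g'-1$. In the situation of (1) we have $|w|\le1$. In the situation of (3) we have $g'\in B_{1/4}$ and hence $|w|\ge3/2$.

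Finally apply the map $w\mapsto\min\{1-2w,1+2w\}$ a total of $\lceil\log K\rceil+1$ times. When intact, it preserves $[-1,1]$ and never exceeds $1$. This gives (1) and (2). Both of its branches satisfy $|1\pm2w|-1\ge2(|w|-1)$, which gives (3). □

**Proof of Lemma 4.3:**
Send each $g_b$ through an amplifier with $K=2q^2$, and let $w_b$ be its output. For a pool $\pi$ put $W_\pi=\sum_{b\in\pi}w_b$. With one safe maximum and one safe minimum compute

$$s=\min\Big\{1,\ \max\big\{0,\ \max_\pi(W_\pi-q),\ \max_\pi(-W_\pi-q)\big\}\Big\}.$$

There are $(f+1)q$ pools, so this step takes $O(f^2q+f^3)=O(q^2)$ units. The amplifiers take $O(q^2\lambda)$ units. Statement (1) is clear, and (2) follows from Lemma 4.2(1).

Suppose $s<1$. Then $|W_\pi|<q+1$ for all pools. By the isolation property, each $b$ lies in a pool whose other amplifiers are intact. Their outputs are at most $1$, so $w_b>-2q$. As this holds for every $b$, we also get

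$$w_b<q+1+2q(q-1)\le K.$$

Thus $|w_b|<K$ for all $b$, and Lemma 4.2(3) shows that $g_b>-\varepsilon$. This proves (3). □

**Proof of Proposition 4.1:**
In each group, steps (a), (c) and (d) take $O(q^4)$ units. Step (b) takes $O(q^4\lambda)$, and step (e) takes $O(q^2f^3)=O(q^4)$. Step (2) takes $O(fq^2)$ units per group and $f^3$ more. There are $\lceil n/q^4\rceil$ groups and $q^4=O(f^8)$, which gives the stated size.

Now let at most $f$ units be stuck, and consider a group with maximum $\mu\ge0$. Each $M_a$ is one of its inputs. It suffices to show that $V\le\mu$, and that $V=\mu$ if all $M_a\le\mu-\varepsilon$.

Call a row *damaged* if one of its units in steps (a)–(c) is stuck. An undamaged row has the correct $M_a$. Hence it has $s_a=0$ and $Y_{ab}=0$ for all $b$. Let $F$ be the set of columns which contain a stuck unit of step (c).

Call a direction *good* if it separates the damaged rows, separates $F$, and has an intact tournament in step (d). At most $2\binom f2+f=f^2<q/2$ directions are not good. Since $V$ is the median, it suffices to prove both claims for $V_\theta$ with $\theta$ good.

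(1) *Upper bound.* One of $Y_{ab},E_{ab}$ is $0$ and the other is $Z_{ab}\le X_{ab}$. So both are at most $\mu$. Moreover, $Y_{ab}\ne0$ only in damaged rows, and $E_{ab}>0$ only for $b\in F$. Each sum in step (d) therefore has at most one positive term, and $V_\theta\le\mu$.

(2) *Recovery.* Let $X_{ab}=\mu$ and $M_a\le\mu-\varepsilon$. Then row $a$ is damaged, and $s_a=1$ by Lemma 4.3(3). Thus $Z_{ab'}=X_{ab'}\ge0$ for all $b'$.

If $Y_{ab}=\mu$, take the line $L$ through $a$. Its other rows are undamaged, so $\sum_{a'\in L}Y_{a'b}=\mu$.

Otherwise the unit $Y_{ab}$ is stuck off, so $b\in F$ and $E_{ab}=\mu$. Take the line $L$ through $b$. Its other points $b'$ are not in $F$, which gives $E_{ab'}=0$. Hence $\sum_{b'\in L}E_{ab'}=\mu$.

In both cases $V_\theta=\mu$. □

## C Proofs of Sections 5 and 6

**Proof of Proposition 5.1:**
The network is divided into disjoint *modules*. A module is *good* if none of its units fails, so all but at most $f$ modules are good. Each output of a module is a single affine signal, and all its readers receive the same value.

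(1) *Arithmetic.* With $O(1)$ switching units a module can test an affine inequality or equation and multiply a signal by the outcome. For numbers of absolute value at most $2^B$, it can compute integer parts, remainders modulo a fixed integer, and products of integers with $O(B)$ units. The binary school methods need only a constant number of comparisons and switched additions per bit.

The same bound holds for the integer square root $r$ of a nonnegative number, together with $r^2$. Here the bits of $r$ are found from the top, using that $(r+2^i)^2=r^2+2^{i+1}r+4^i$ is affine in the current pair $(r,r^2)$.

Put $Q=q^2$ and $K=\lceil3q/\varepsilon\rceil$. Choose a prime $P$ with $4q^6K^4<P\le8q^6K^4$. Modules clip the operands of this integer arithmetic to $[-P^3,P^3]$, so $B=O(\log(f/\varepsilon))$ suffices. Number the points of $\Pi$ by $1,\dots,Q$.

Divide the inputs into groups of $q^6$, filling up with zeros. Write a group as $X_{abc}$ with $a,b,c\in\Pi$. *Row $a$* consists of all entries with first index $a$.

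(2) *Certificate of a row.* We omit the index $a$. A tournament gives $M$, and we put $g_{bc}=M-X_{bc}$. For each $(b,c)$ one module clips $g_{bc}$ to a value $g'\in[0,1]$ and outputs

$$r_{bc}=\lfloor K\sqrt{g'}\rfloor,\qquad w_{bc}=r_{bc}^2 .$$

Put $e_{bc}=K^2g_{bc}-w_{bc}$. From now on these symbols denote the actual, possibly corrupted, values.

If all $r_{bc}$ and $w_{bc}$ are integers, let $R_c,W_c$ be the polynomials over $\mathbb F_P$ of degree less than $Q$ with $R_c(b)=r_{bc}$ and $W_c(b)=w_{bc}$. Put

$$\Phi(t)=\sum_c\big(W_c(t)-R_c(t)^2\big)^2 .$$

Its degree is less than $4Q$. For each $t=1,\dots,5Q$, one module computes $\Phi(t)\in\{0,\dots,P-1\}$ with $O(QB)$ units. It obtains integer representatives of $R_c(t)$ and $W_c(t)$ as weighted sums, with the Lagrange coefficients in $\{0,\dots,P-1\}$ as weights. A good module is correct whenever all $r_{bc},w_{bc}$ are integers of absolute value at most $qK^2$.

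The row is *accepted* if the following conditions hold:

- (i) $M\le1$.
- (ii) For each $b$ and each pool $\pi$, the sum $\sum_{c\in\pi}r_{bc}$ is an integer in $[0,qK]$, the sum $\sum_{c\in\pi}w_{bc}$ is an integer in $[0,qK^2]$, and $\sum_{c\in\pi}e_{bc}\ge0$.
- (iii) The $5Q$ reported values lie in $\{0,\dots,P-1\}$ and are the values of a polynomial over $\mathbb F_P$ of degree less than $4Q$ which vanishes at $1,\dots,Q$.

If all modules of a row are good, the row is accepted and $M$ is its maximum.

Conversely, let a row be accepted. By (i) we have $g_{bc}\le1$, so every good module $(b,c)$ has $e_{bc}\le2K+1\le3K$. Apply (ii) to a pool in which all entries other than $(b,c)$ are good. It follows for every $(b,c)$ that $r_{bc}$ and $w_{bc}$ are integers with

$$|r_{bc}|\le qK,\qquad|w_{bc}|\le qK^2,\qquad e_{bc}\ge-3qK .$$

Hence at least $5Q-f\ge4Q$ of the reported values agree with $\Phi$. The polynomial in (iii) is therefore $\Phi$, and $\Phi(b)=0$ for all $b$. The integer $\sum_c(w_{bc}-r_{bc}^2)^2$ is thus divisible by $P$. It is at most $4q^6K^4<P$, so it is zero. Consequently $w_{bc}\ge0$ and $g_{bc}\ge-3q/K\ge-\varepsilon$. No entry of an accepted row exceeds $M+\varepsilon$.

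(3) *Marking rows.* Each group has $2f+1$ identical modules called *judges*. A judge marks the rows which are not accepted, and also the $f+1$ rows with the largest $M$, breaking ties by index. Condition (iii) amounts to range checks and at most $5Q$ linear equations modulo $P$. A judge thus needs $O(fq^5B)$ units.

All good judges produce the same marks $s_a\in\{0,1\}$. Any later good module can recover $s_a$ with $O(f)$ units, by thresholding the judges' outputs and taking the majority.

At most $2f+1$ rows are marked. Let $\mu'$ be the largest entry of the marked rows and $\mu$ the maximum of the group. Among the $f+1$ rows with the largest $M$, one has only good modules, so its $M$ is at most $\mu'$. Every unmarked row is accepted and has no larger $M$. Hence $\mu-\varepsilon\le\mu'\le\mu$.

(4) *Computing $\mu'$.* For each $(a,b)$, one module recovers $s_a$ and outputs $Y_{abc}=s_aX_{abc}$ for all $c$. Let $F$ be the set of indices $b$ for which one of these modules is not good.

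For each of $q$ directions $\theta$ we use one further module, which first recovers all marks. For a line $L$ of direction $\theta$ put

$$U_{Lbc}=\sum_{a\in L}s_aX_{abc},\qquad \Delta_{Lbc}=U_{Lbc}-\sum_{a\in L}Y_{abc}.$$

Then $\Delta_{Lbc}=0$ unless $b\in F$. For all lines $L,L'$ of direction $\theta$ and all $c$, the module forms the checksums

$$T=\sum_{b\in L'}\Delta_{Lbc},\qquad T'=\sum_{b\in L'}b\,\Delta_{Lbc}.$$

For this it needs only the $2q^5$ products of $s_a$ with $\sum_{b\in L'}X_{abc}$ and with $\sum_{b\in L'}bX_{abc}$. The rest is affine.

If $\theta$ separates $F$, each checksum has at most one nonzero term. For $b\in L'$ it follows that $\Delta_{Lbc}=T$ if $T'=bT$, and $\Delta_{Lbc}=0$ otherwise. By this rule the module computes all $q^5$ values $U_{Lbc}$ and outputs their maximum, using $O(q^5)$ units.

If $\theta$ also separates the marked rows and the module is good, its output is $\mu'$. The number of directions for which one of these conditions fails is at most

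$$\binom f2+\binom{2f+1}2+f\le4f^2<q/2 .$$

So the median over the $q$ directions is $\mu'$.

(5) *Readout.* Each of $2f+1$ final modules computes this median in every group and then the maximum over the groups. All good final modules give the same value, which is within $\varepsilon$ of $\max_ix_i$. The infallible median returns this value.

Each of the parts (2)–(5) takes $O(q^6B)$ ordinary units per group, and the infallible median has price $O(f^3)$. Since $q^6=O(f^{12})$, the size is as stated. □

**Proof of Proposition 6.1:**
Whether stuck or not, a rectifier with net input $z_u$ has $y_u\in\{0,z_u\}$. Its local error is therefore

$$\big|[z_u]_+-y_u\big|=-\min\{y_u,\ y_u-z_u\}.$$

In the intact network, the $2S$ numbers $y_u$ and $y_u-z_u$ lie in $[0,\Lambda^D]$. Divide them by $\Lambda^D$, fill up with zeros, and feed them into $\lceil2S/q^2\rceil$ alarms of accuracy $\varepsilon\Lambda^{-2D-1}$. Let $s$ be the sum of the alarm outputs. Lemma 4.3 gives the stated size, and it gives $s=0$ when no unit is stuck.

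Suppose that at most $f$ units are stuck and $s=0$. Then every alarm outputs $0$, so every local error is less than $\eta=\varepsilon\Lambda^{-D-1}$. By induction, a unit at depth $i$ deviates from its intact value by at most $\eta(1+\Lambda+\dots+\Lambda^{i-1})\le\eta\Lambda^i$. The response deviates by at most $\eta\Lambda^{D+1}=\varepsilon$. □
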